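# Principal Components with an Unknown Noise Level for Every Observation

Claude

*Autonomous unpublished manuscript*

This paper studies principal component analysis when each observation has its own unknown noise variance. An estimator of the $k$-dimensional principal subspace of $\mathbb R^p$ is constructed by iterative reweighting. Up to a constant factor and the deletion of a bounded number of observations, it is as accurate as the best estimator that knows all the variances. This holds for every sample size and every configuration of variances, provided $p\ge5$ and $p-k\ge3$. If either condition fails, no estimator has this property. We also determine the exact asymptotic cost of not knowing the variances. For equal signal eigenvalues and $p$ sufficiently large in terms of $k$, the supremum of the efficiencies that can be guaranteed is $(p-2)(p-4)/\{p(p+2)\}$.

AMS classifications: 62H25, 62F35, 62C20.

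Key words and phrases: asymptotic relative efficiency; heteroscedastic noise; iterative reweighting; oracle inequality; principal component analysis.

## 1. INTRODUCTION

Many robust procedures for principal component analysis (PCA) attach a weight to each observation. $M$-estimators of scatter derive it from the Mahalanobis distance (Maronna [12]). The rule of Xu and Yuille [19], and the class of $\rho$-estimators in which Kamiya and Eguchi [8] embedded it, derive it from the residual. Kamiya and Eguchi argued, on heuristic and numerical grounds, that the residual is preferable because it separates the observations that help the estimation from those that harm it. This raises the question of how well the separation can be done. Can weights computed from the data compete with those of a statistician who is told the quality of every observation?

Let $x_1,\dots,x_n$ be independent, with
$$x_i\sim N_p(0,\ \Gamma\Lambda\Gamma^T+\sigma_i^2I).\tag{1}$$
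Here $\Gamma$ is $p\times k$ with orthonormal columns, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with $\kappa\theta\ge\lambda_1\ge\dots\ge\lambda_k=\theta>0$, and the $\sigma_i>0$ are arbitrary. Only $k$ and $\kappa$ are known; for the first principal component vector, $k=\kappa=1$. Any proportion of the sample may consist of outliers with enormous variances. We estimate the column space $V$ of $\Gamma$, with error
$$\Delta(W,V)=2^{-1/2}\|P_W-P_V\|_F,$$
where $P_W$ is the orthogonal projection onto $W$. Put
$$d=p-k,\qquad s_i=\frac{\theta}{\sigma_i^2},\qquad J_i=\frac{s_i^2}{1+s_i},\qquad J=\sum_iJ_i .$$
When $\Lambda=\theta I$, the Kullback–Leibler divergence between the samples from $V$ and $W$ is $J\Delta^2/2$. The standard testing argument then shows that, even with known $\sigma_i$, the squared error cannot be uniformly of smaller order than $\min(1,p/J)$.

Hong, Balzano and Fessler [5] analyzed the classical PCA under such noise. Hong, Yang, Fessler and Balzano [7] showed that the weights
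$$w_i=\frac{\theta}{\sigma_i^2(\theta+\sigma_i^2)}\tag{2}$$
are optimal for a component of variance $\theta$, when there are finitely many noise levels and $n/p$ converges. Likelihood-based algorithms for unknown variances were proposed in [6, 14], and the likelihood landscape is studied in [18]. Other work assumes replicated observations [4], or variances that differ between coordinates [21]. To our knowledge, none of these gives the known-variance accuracy for arbitrary unknown $\sigma_i$.

The closest results of that kind concern a common mean, a problem going back to Neyman and Scott [13]. Chierichetti, Dasgupta, Kumar and Lattanzi [2] attained the known-variance rate, with the best observation deleted, in dimension at least of order $\log n$. Compton and Valiant [3] attained it up to logarithmic factors in dimension two. PCA has an additional difficulty. The weights (2) change from order $\sigma^{-2}$ to order $\sigma^{-4}$ at an unknown level, and the noisy observations turn out to impose a restriction of their own.

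We prove three results. Let $J^{(m)}$ denote $J$ with its $m$ largest terms deleted.

(i) If $p\ge5$ and $d\ge3$, a reweighting algorithm achieves $\Delta^2\le mp/J^{(m)}$ with probability at least $1-\beta$. The integer $m$ depends only on $\beta,k,\kappa$, and there is no condition on $n$ or on the $\sigma_i$.

(ii) If $p\le4$ or $d\le2$, no estimator does so. For the first principal component vector, the critical dimension is therefore five.

(iii) For $\Lambda=\theta I$ and $p\ge5$, no estimator can guarantee an asymptotic efficiency, relative to known variances, above
$$e_p=\frac{(p-2)(p-4)}{p(p+2)}.\tag{3}$$
For $p\ge p_0(k)$, every smaller value can be guaranteed.

Section 2 defines the estimator, and Section 3 collects moment calculations. Section 4 proves (i), allowing also for arbitrary gross errors. Section 5 treats (ii) and (iii). In Section 6 we return to the comparison between residuals and Mahalanobis distances. The longer proofs are placed in the Appendix.

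## 2. A REWEIGHTING ESTIMATOR

For $0<c\le\infty$, put $u_i=x_i/\|x_i\|$ and
$$v_i(c)=\frac{c}{c+\|x_i\|^2},\qquad H(c)=\sum_iv_i(c)^2,\qquad M(c)=p\sum_iv_i(c)u_iu_i^T,$$
with $v_i(\infty)=1$. Let $G(c)$ be the difference between the $k$th and $(k+1)$th largest eigenvalues of $M(c)$. The *grid* consists of $\infty$ and the finite solutions of $H(c)=2^j$, $j=0,1,\dots$. Thus $H$ equals one at the first grid point and at most doubles from each point to the next.

By the *leading subspace* of a symmetric matrix we mean the span of its first $k$ eigenvectors. A *level* is one of the numbers $1,\frac12,\frac14,\dots$. The estimator involves three constants $K_1,K_2,K_3$.

*Step 1.* Let $\hat c$ be the largest grid point with $G(c)\ge H(c)/K_1$, or the first grid point if there is none. Let $V_0$ be the leading subspace of $M(\hat c)$, and put $\nu_i=v_i(\hat c)^2$.

*Step 2.* With $z(W,u)=\|u-P_Wu\|^2$, define
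$$S(W,\eta)=\sum_i\frac{\nu_i\,u_iu_i^T}{z(W,u_i)+\eta^2}.$$
Let $\eta_0$ be the largest level at which the $k$th eigenvalue of $S(V_0,\eta)$ is at least $K_2G(\hat c)/p$. If there is none, put $\hat V=V_0$ and stop.

*Step 3.* Start from $W=V_0$. At each level $\eta=\eta_0,\eta_0/2,\dots$, replace $W$ by the leading subspace of $S(W,\eta)$, $K_3$ times in succession. Undo these replacements if together they move $W$ by more than $\eta$ in the distance $\Delta$. Let $\hat V$ be the limit.

The levels below $\eta$ move $W$ by at most $\eta$ in total. Hence the limit exists, and $O\{\log n+\log(1/\eta)\}$ eigenvalue decompositions determine it to precision $\eta$.

With $c=\infty$, Step 1 is the spherical PCA of Locantore et al. [11]. At a fixed level, Step 3 is the algorithm of [8] for $\rho(z)=\eta^2\log(1+z/\eta^2)$, applied to normalized and weighted data. A decreasing smoothing parameter is a familiar device; Lerman, Li, Maunu and Zhang [10] use one for exact subspace recovery.

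## 3. BASIC FACTS

In Sections 3 and 4 we assume $p\ge5$ and $d\ge3$. The estimator is scale invariant, so we take $\theta=1$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ and $\kappa$. In particular, $d-2\asymp p$. For matrices, $\|\cdot\|$ is the operator norm.

For $p\le c\le\infty$, define
$$b_i(c)=\min(1,cs_i/p),\qquad A(c)=\sum_ib_i(c)\min(s_i,p),\qquad F(c)=A(c)+\sum_ib_i(c)^2 .$$
These are continuous and nondecreasing in $c$. Writing $F_*=F(p)$, we have
$$F_*\le2A(p),\qquad F_*\asymp\sum_i\min(J_i,p).\tag{4}$$

**Proposition 3.1.** *For $c\ge p$ the following hold.*

(a) $Ev_i^2\asymp b_i^2$ *and* $E(pv_i^2\|\Gamma^Tu_i\|^2)\lesssim b_i^2+b_i\min(s_i,p)$.

(b) $EM(c)$ *is a multiple of $I$ plus $\Gamma\operatorname{diag}(A_1,\dots,A_k)\Gamma^T$, where each $A_j\asymp A(c)$.*

(c) *If $F(c)\le KA(c)$, then $F(c)\le4K^2F_*$.*

**Proof.** Drop the index $i$ and write $x=\Sigma^{1/2}g$. Here $g=(g',g'')$ is standard normal, split along $V$ and $V^\perp$. Put $\mu=E\|x\|^2\asymp1+p/s$.

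(a) We have $v\le\min(1,cs/\|g\|^2)$ and $E\|g\|^{-4}=1/\{(p-2)(p-4)\}$. Thus the square of this upper bound has mean $\lesssim b^2$. Jensen's inequality gives $Ev\ge c/(c+\mu)\gtrsim b$. Finally,
$$\|\Gamma^Tu\|^2\le\min\{1,(1+\kappa s)\|g'\|^2/\|g\|^2\}.$$
The right-hand side is independent of $\|g\|$ and has mean $\lesssim\min\{1,(1+s)/p\}$.

(b) Use $v/\|x\|^2=\int_0^\infty(1-e^{-ch})e^{-h\|x\|^2}dh$ and
$$E(e^{-h\|x\|^2}xx^T)=E(e^{-h\|x\|^2})\,\Sigma(I+2h\Sigma)^{-1}.\tag{5}$$
These give the asserted form, and one observation contributes to $A_j$ the amount
$$p\int_0^\infty\frac{\lambda_j(1-e^{-ch})\,Ee^{-h\|x\|^2}}{\{1+2h(\lambda_j+\sigma^2)\}(1+2h\sigma^2)}\,dh .$$
On $1/(2\mu)\le h\le1/\mu$ we have $Ee^{-h\|x\|^2}\ge e^{-1}$. So the contribution is $\gtrsim(p/\mu)\min(1,c/\mu)\gtrsim b\min(s,p)$. It is at most
$$p\kappa\int_0^\infty\min(1,ch)(1+2h\sigma^2)^{-p/2-2}dh\lesssim bs .$$
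It is also at most $p$, and $b=1$ when $s>p$.

(c) The terms of $A(c)$ with $s_i\ge1$ do not depend on $c$. Applying the Cauchy–Schwarz inequality to the others gives $A\le F_*+(FF_*)^{1/2}\le2(FF_*)^{1/2}$. ∎

In coordinates along $V$ and $V^\perp$, write $u_i=(t_i,r_i\omega_i)$ with $r_i\ge0$ and $\|\omega_i\|=1$. The $\omega_i$ are independent and uniform on $S^{d-1}$. They are independent of the $\sigma$-field $\mathcal F$ generated by all the $\|x_i\|$ and $t_i$. We shall use the standard bound
$$E\Big\|\sum_i\alpha_i(d\,\omega_i\omega_i^T-I)\Big\|\lesssim\Big(d\sum_i\alpha_i^2\Big)^{1/2}+d,\qquad|\alpha_i|\le1,\tag{6}$$
which follows from Bernstein's inequality on a $\frac14$-net of the sphere (Vershynin [17, Sections 2.8 and 4.4]).

## 4. ORACLE INEQUALITY

In this section, $q\ge0$ arbitrary nonrandom nonzero vectors may be added to the sample. The estimator is not told which they are, or how many. The quantities $J_i$, $A$, $F$, $EH$ and $EM$ continue to refer to the $n$ genuine observations.

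**Theorem 4.1.** *There are constants $K_1,K_2,K_3$, depending only on $k$ and $\kappa$, with the following property. For every $\beta\in(0,1)$ there is an integer $C=C(\beta,k,\kappa)$ such that, with $m=C(1+q)$,*
$$\Pr\Big\{\Delta(\hat V,V)^2\le\frac{mp}{J^{(m)}}\Big\}\ge1-\beta\tag{7}$$
*for all $p\ge\max(5,k+3)$, all $n$, all parameters in (1), and all added vectors.*

Some deletion is unavoidable. Take $k=1$, $n=2$, $\sigma_2=1$, $\sigma_1\to0$ and $V$ uniformly distributed. A bound in terms of $J$ would force $\hat V$ to approach the line through $x_1$, and interchanging the variances would force it to approach the line through $x_2$. The two laws of the sample converge in total variation to laws with positive densities, so both requirements cannot be met when $\beta$ is small.

The theorem rests on three lemmas, proved in the Appendix. The first shows that Step 1 recovers the information $\min(J_i,p)$ from each observation.

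**Lemma 4.1.** *There is $K_1=K_1(k,\kappa)$, and there is a nonrandom $\bar c$ with $F(\bar c)\lesssim F_*$, such that the following holds. For every $\beta$ there is $C_0=C_0(\beta,k,\kappa)$ such that, if $F_*\ge C_0(1+q)p$, then with probability at least $1-\beta/2$,*
$$p\le\hat c\le\bar c,\qquad G(\hat c)\asymp F_*,\qquad H(\hat c)\lesssim F_*,\qquad\Delta(V_0,V)^2\le C_0(1+q)p/F_*,$$
*and either $\hat c=\infty$ or $H(\hat c)\gtrsim F_*$.*

The remaining information comes from the residuals. Put
$$\mathcal N(\eta)=\sum_i\min(1,\eta^2J_i/p),\qquad\tau=\tau(\eta)=\mathcal N(\eta)/\eta^2 .$$
Then $\tau$ is nonincreasing, and $\tau(1)\asymp F_*/p$ by (4). With $D_i=r_i^2+\eta^2$, define the following sums over the genuine observations, where $B$ is a $d\times k$ matrix:
$$T=\sum\frac{\nu_it_it_i^T}{D_i},\qquad T'=\sum\frac{\nu_ir_i^2t_it_i^T}{D_i^2},$$
$$U=\sum\frac{\nu_ir_i\omega_it_i^T}{D_i},\qquad\mathcal K(B)=\sum\frac{\nu_ir_i^2(\omega_i^TBt_i)\,\omega_it_i^T}{D_i^2}.$$

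**Lemma 4.2.** *For all $\beta,\varepsilon>0$ there is $C_1=C_1(\beta,\varepsilon,k,\kappa)$ such that, if $F_*\ge C_1(1+q)p$, the following hold with probability at least $1-\beta$. The conclusions of Lemma 4.1 are valid, and $\|\sum\nu_i\omega_i\omega_i^T\|\lesssim F_*/p$. At every level with $\mathcal N(\eta)\ge C_1$, all eigenvalues of $T$ are $\asymp\tau$, and*
$$\|U\|_F\le\varepsilon\eta\tau,\qquad\|\mathcal K(B)-BT'/d\|_F\le\varepsilon\tau\|B\|_F\quad\text{for all }B.\tag{8}$$

**Lemma 4.3.** *There are $L\ge2$, $K_3$ and $\varepsilon>0$, depending only on $k$ and $\kappa$, such that the following holds on the event of Lemma 4.2. Suppose that $\mathcal N(\eta)\ge\max(C_1,q/\varepsilon)$ and $\Delta(W,V)\le\eta/L$ at a level $\eta$.*

(a) *The $k$th eigenvalue of $S(W,\eta)$ is $\asymp\tau$.*

(b) *If also $F_*/p\le\varepsilon\tau$, then $K_3$ replacements at this level bring $W$ within $\eta/(2L)$ of $V$.*

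**Proof of Theorem 4.1.** Let $m_0=C_3(1+q)$, where the large integer $C_3$ is chosen last. Let $\eta_*$ be the largest level with $\mathcal N(\eta_*)<m_0$. Fewer than $m_0$ terms of $\mathcal N(\eta_*)$ equal one, so
$$\eta_*^2J^{(m_0)}\le m_0p .$$
It suffices to show $\Delta(\hat V,V)\le\max(3,\sqrt k)\,\eta_*$ with probability at least $1-\beta$. This is trivial if $\eta_*=1$. Otherwise $F_*\gtrsim m_0p$, and we work on the event of Lemma 4.2.

Let $\eta_1$ be the smallest level with $\eta_1^2\ge C_2(1+q)p/F_*$. Since $\mathcal N(\eta)\gtrsim\eta^2F_*/p$, we can choose $C_2=C_2(\beta,k,\kappa)$ so that Lemma 4.3(a) applies to $V_0$ at every level $\eta\ge\eta_1$. For large $C_3$, the level $\eta_1$ exists and $m_0\ge\max(C_1,q/\varepsilon)$.

Suppose that $\eta_0\ge\eta_1$. Then $\tau(\eta_0)\gtrsim K_2F_*/p$. A suitable $K_2=K_2(k,\kappa)$ therefore ensures $F_*/p\le\varepsilon\tau(\eta)$ for all $\eta\le\eta_0$. By Lemma 4.3(b) and induction, no replacement at a level above $\eta_*$ is undone, and the level $\eta'=\min(\eta_0,\eta_*)$ begins with $\Delta(W,V)\le\eta'/L$. The later movement is at most $2\eta'$, which proves the claim.

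Suppose instead that $\eta_0<\eta_1$ or that $\eta_0$ does not exist. Then $\tau(\eta_1)\lesssim K_2F_*/p$, so $\mathcal N(\eta_1)\lesssim K_2C_2(1+q)$. For large $C_3$ this is less than $m_0$. Hence $\eta_1\le\eta_*$, and $\Delta(\hat V,V)\le\eta_1/L+\eta_1\le2\eta_*$. ∎

## 5. ASYMPTOTIC RELATIVE EFFICIENCY

We now fix $p>k$, take $\Lambda=\theta I$ and $q=0$, and let $n\to\infty$. The variances may depend on $n$. We call such an array *regular* if $J\to\infty$ and $\max_iJ_i/J\to0$.

Write $x=(t,y)$ along a subspace $W$ and its complement, and describe nearby subspaces as graphs $\{(t,Bt)\}$. With known variances, the score of $x_i$ at $B=0$ is $w_iy_it_i^T$. The total information is $J$ times the identity, so the information bound corresponds to $J\Delta^2\to\chi^2_{kd}$. We say that a sequence of estimators $\tilde V$ *guarantees efficiency $e$* if
$$\liminf_{n\to\infty}\ \inf_V\ \Pr\{J\Delta(\tilde V,V)^2\le\xi\}\ge\Pr(\chi^2_{kd}\le e\xi)\tag{9}$$
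for all $\xi>0$, all $\theta>0$ and all regular arrays.

**Theorem 5.1.** *Let $\xi>0$ and*
$$e>\min\Big\{\frac{(d-2)_+}{d},\ \frac{(p-2)(p-4)_+}{p(p+2)}\Big\}.$$
*For every sequence of estimators, even one that uses $\theta$, inequality (9) fails for some regular array.*

The proof is given in the Appendix. The first ratio comes from precise observations and also occurs in the common mean problem [13]. The second comes from noisy observations and has no counterpart there.

**Corollary 5.1.** *Let $q=0$ and $\beta\in(0,1)$. An estimator satisfying (7), with some $m$ independent of $n$ and of the parameters, exists if and only if $p\ge5$ and $p-k\ge3$.*

**Proof.** Sufficiency is Theorem 4.1. Along a regular array $J^{(m)}/J\to1$, so (7) implies (9) with $\xi=2m$ and some $e>0$. If $p\le4$ or $d\le2$, this contradicts Theorem 5.1. ∎

We next construct a weight that reaches the bound (3). Put $a=\{(p-2)(p-4)\}^{1/2}$. For $z=\|y\|^2>0$ and $\zeta=\|t\|^2$, let $\hat u$ be the unique positive solution of the first equation below, and define $\psi_\theta$ by the second:
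$$\frac z{\hat u}+\frac\zeta{\theta+\hat u}=a,\qquad\psi_\theta(z,\zeta)=\frac\theta{\hat u(\theta+\hat u)}.\tag{10}$$

**Lemma 5.1.** *For each $k$ there is $p_0(k)$ such that the following holds for $p\ge p_0(k)$ and all $\theta,\sigma>0$. Let $z=\sigma^2Z_1$ and $\zeta=(\theta+\sigma^2)Z_2$, where $Z_1\sim\chi^2_{d+2}$ and $Z_2\sim\chi^2_{k+2}$ are independent. Let $R=\psi_\theta(z,\zeta)/w$, with $w$ as in (2). Then*
$$E(2R-R^2)\ge e_p .$$

**Proof.** The variables $Q=a/(Z_1+Z_2)$ and $\alpha=Z_1/(Z_1+Z_2)$ are independent. The negative moments of $\chi^2_{p+4}$ give $EQ^2=EQ^4=e_p$. It therefore suffices to show that
$$D=(Q^2-1)^2-(R-1)^2$$
has nonnegative mean. Put
$$X=\frac{\sigma^2}{\hat u},\qquad Y=\frac{\theta+\sigma^2}{\theta+\hat u},\qquad\delta=\frac\theta{\theta+\sigma^2}.$$
Then $R=XY$, $Q=\alpha X+(1-\alpha)Y$ and $X-Y=\delta Y(X-1)$. Also $Y$ lies between $1$ and $X$, so $X-1$, $Q-1$ and $R-1$ have the same sign. From the identity $Q^2-XY=(X-Y)\{\alpha Q-(1-\alpha)Y\}$ we obtain
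$$D=\delta\,Y(X-1)(Q^2+R-2)\,\{\alpha Q-(1-\alpha)Y\}.$$
The product in front of the braces is nonnegative. We distinguish three cases.

If $\alpha\ge\frac34$ and $Q\ge1$, then $1\le Y\le Q\le X$. The expression in braces is at least $\frac12$, and $D\ge\delta(Q-1)^2$.

If $\alpha\ge\frac34$ and $\frac13\le Q<1$, then $Y\le1$ and $D\ge0$.

On the remaining event $\mathcal B$, we use the bound
$$X,\ Y,\ Q\le Z_*:=\max(1,a/Z_1),\tag{11}$$
which always holds and gives $|D|\le2\delta Z_*^5$.

Consequently,
$$ED/\delta\ge\Pr(\alpha\ge\tfrac34)\,E(Q-1)_+^2-2\{EZ_*^{10}\Pr(\mathcal B)\}^{1/2}.$$
The right-hand side depends only on $p$ and $k$. As $p\to\infty$, we have $\alpha\to1$ in probability and $\sqrt p\,(Q-1)\to N(0,2)$ in distribution. The first term is thus at least of order $1/p$. In the second term, $EZ_*^{10}$ stays bounded and $\Pr(\mathcal B)$ is exponentially small. ∎

Fix $0<f<\frac12$, and assign the observations independently to three parts with probabilities $f$, $f$ and $1-2f$. Let $W$ be the estimator of Section 2 computed from the first part, and take the coordinates $(t,y)$ along $W$. From the second part, compute
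$$\hat\theta=\frac{\sum_i\int_0^1he^{-h\|x_i\|^2}(\zeta_i/k-z_i/d)\,dh}{\sum_i\int_0^1he^{-h\|x_i\|^2}(1-2h\zeta_i/k)(1-2hz_i/d)\,dh},\tag{12}$$
replaced by one if it is not a positive number. From the third part, with $\psi=\psi_{\hat\theta}$, compute
$$\hat B=\frac{\sum_i\psi(z_i,\zeta_i)\,y_it_i^T}{\sum_i\phi(z_i,\zeta_i)},\qquad\phi=\psi\Big(\frac\zeta k-\frac zd\Big)+\frac{2z\zeta}{kd}\Big(\frac{\partial\psi}{\partial z}-\frac{\partial\psi}{\partial\zeta}\Big).\tag{13}$$
Let $\tilde V$ be the graph of $\hat B$ over $W$. If any of these quantities is undefined, choose $\tilde V$ arbitrarily.

**Theorem 5.2.** *For $p$ sufficiently large in terms of $k$, the estimator $\tilde V$ guarantees efficiency $(1-2f)e_p$ for every choice of $f$. Hence the supremum of the efficiencies that can be guaranteed is exactly $e_p$, whether or not $\theta$ is known.*

The first assertion is proved in the Appendix, and the second then follows from Theorem 5.1. The upper bound $e_p$ equals $0.09$, $0.40$ and $0.92$ for $p=5$, $10$ and $100$. We have not computed $p_0(k)$, and we do not determine the exact supremum for small $p\ge5$.

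## 6. RELATION TO $\rho$-ESTIMATION AND $M$-ESTIMATION

A $\rho$-estimator in the sense of [8] has a fixed weight function bounded by one. In the variance formula (15) of the Appendix, such a weight gives each observation a slope $J_i\mu_i$ of at most $\theta$. Suppose that half of the variances equal one and the others tend to zero. The variance (15) then remains at least of order $1/n$, whereas $J/n\to\infty$. This is why the level in Step 3 must be allowed to decrease with the data.

The weight (10) combines the two principles compared in [8]. The left-hand side of its defining equation is a squared Mahalanobis distance. Each observation is assigned the noise level at which this distance equals $a$, and it receives the weight (2) for that level. When $\hat u\ll\theta$, the weight is approximately $(a-\zeta/\theta)/z$, so the residual governs it, as Kamiya and Eguchi advocated. When $\hat u\gg\theta$, it is approximately $\theta a^2/\|x\|^4$, and only the length of the observation matters. It is this second regime that produces the constant (3) and the condition $p\ge5$.

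Our results assume a known center and isotropic noise. We do not claim that the dependence on $k$, $\kappa$ or $q$ in Theorem 4.1 is optimal.

## APPENDIX

### Proof of Lemma 4.1

Consider first the genuine observations, and suppose $F_*\ge(1+q)p$. For $c\le c'$, the ratio $v_i(c)/v_i(c')$ lies in $[0,1]$ and is nonincreasing in $\|x_i\|$. Symmetrize with independent signs $\epsilon_i$, order the observations by length, and sum by parts. Lévy's inequality bounds the mean of the largest partial sum of independent symmetric terms by twice the mean of the full sum, in any norm [9, Chapter 2]. Thus
$$E\sup_{c\le c'}\|M(c)-EM(c)\|\le4E\Big\|p\sum\epsilon_iv_i(c')u_iu_i^T\Big\|.$$
Multiplied by $P_V$, the last matrix has mean squared Frobenius norm $\lesssim pF(c')$, by Proposition 3.1(a). Its block on $V^\perp$ is bounded by applying (6) with $\alpha_i=\epsilon_iv_ir_i^2$, together with $E(\sum\alpha_i)^2\lesssim F(c')$. The right-hand side is therefore $\lesssim\{pF(c')\}^{1/2}$. The same argument applies to $H$.

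Split $[p,\infty]$ into the ranges $2^lF_*\le F(c)<2^{l+1}F_*$, sum over $l$, and use Markov's inequality. The added vectors contribute at most $2qp$. With probability at least $1-\beta/2$, we obtain
$$\|M(c)-EM(c)\|+|H(c)-EH(c)|\le\varepsilon_0F(c)\quad\text{for all }c\ge p,$$
where $\varepsilon_0=C(\beta,k,\kappa)\{(1+q)p/F_*\}^{1/2}$. We can make $\varepsilon_0$ as small as we wish by increasing $C_0$. Proposition 3.1 and Weyl's inequality now give
$$|G(c)-\min_jA_j|\le2\varepsilon_0F(c),\qquad G(c)+H(c)\asymp F(c).\tag{14}$$

At the first grid point not below $p$, we have $H\le\max\{1,2H(p)\}\le KF_*$ for some $K=K(k,\kappa)$. By (4) and (14), every $c\ge p$ with $H(c)\le KF_*$ has $G(c)\gtrsim F_*$. Choose $K_1$ so that all such grid points pass the test in Step 1. Then $\hat c\ge p$. If $\hat c<\infty$, the next grid point fails the test, so $H(\hat c)>KF_*/2$.

At $\hat c$, the test and (14) give $F\lesssim G\lesssim A+\varepsilon_0F$, and hence $F\lesssim A$. By Proposition 3.1(c), $F(\hat c)\le K'F_*$ for some $K'=K'(k,\kappa)$. Take $\bar c=\max\{c:F(c)\le K'F_*\}$. The bounds on $G(\hat c)$ and $H(\hat c)$ follow. Finally, the Davis–Kahan inequality [20] gives
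$$\Delta(V_0,V)\le2\sqrt k\,\varepsilon_0F(\hat c)/\min_jA_j\lesssim\varepsilon_0.\qquad∎$$

### Proof of Lemma 4.2

For a unit vector $e\in\mathbb R^k$ and $c\in\{p,\bar c\}$, put
$$X_c(\eta)=\sum v_i(c)^2(e^Tt_i)^2\eta^2/D_i,\qquad0<\eta\le1 .$$
On the event of Lemma 4.1, $X_p\le\eta^2e^TTe\le X_{\bar c}$. We claim that both $X_p$ and $X_{\bar c}$ have mean $\asymp\mathcal N(\eta)$.

For the upper bound, note that $\|t\|^2/r^2\le(1+\kappa s)\|g'\|^2/\|g''\|^2$. The right-hand side is independent of $\|g\|$ and has mean $(1+\kappa s)k/(d-2)$. As in Proposition 3.1(a), the $i$th term of $X_{\bar c}$ thus has mean
$$\lesssim b_i(\bar c)^2\min\{1,\eta^2(1+s_i)/p\}.$$
The terms with $s_i\ge1$ sum to $O\{\mathcal N(\eta)\}$. The others sum to $O\{\eta^2F(\bar c)/p\}=O\{\mathcal N(\eta)\}$.

For the lower bound, consider the event
$$(e^T\Gamma^Tx)^2\ge1+\sigma^2,\qquad\|g'\|^2\le10k,\qquad\|g''\|^2\le10d .$$
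It has probability at least $0.1$. On it, the corresponding term of $X_p$ is
$$\gtrsim\Big(\frac s{1+s}\Big)^2\min\Big\{1,\frac{\eta^2(1+s)}p\Big\}\gtrsim\min\Big\{1,\frac{\eta^2s^2}{p(1+s)}\Big\}.$$
This proves the claim.

The terms of $X_c$ are independent, lie in $[0,1]$, and are nondecreasing in $\eta$. In particular, the variance of $X_c$ is at most its mean. Apply Chebyshev's inequality at $\eta=1$ and at points where $\mathcal N(\eta)=2^lC_1$, $l\ge0$. By monotonicity, with probability $1-O(1/C_1)$ we have $X_c\asymp\mathcal N$ whenever $\mathcal N\ge C_1$. Taking $e$ in a basis bounds the trace of $T$. Taking $e$ in a sufficiently fine fixed net then bounds its smallest eigenvalue.

By Lemma 4.1, $\hat c$ is one of $O(1)$ grid points with nonrandom indices. Each grid point is $\mathcal F$-measurable, so we may fix one, condition on $\mathcal F$, and use a union bound. The assertion on $\sum\nu_i\omega_i\omega_i^T$ follows from (6), Markov's inequality and $H(\hat c)\lesssim F_*$, once $C_1$ is large.

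Now put $X(\eta)=\eta^2\operatorname{tr}T$ and $\Omega(\eta)=\sum\nu_i\|t_i\|^2\eta^2r_i^2/D_i^2$. Termwise comparison shows that
$$\Omega(\eta)\le\tfrac43\{X(\eta)-X(\eta/2)\},\qquad X(\eta/2)\ge X(\eta)/4 .$$
The matrix $\eta U$ and the linear map $B\mapsto\eta^2\{\mathcal K(B)-BT'/d\}$ are sums of conditionally independent centered terms. Each has conditional mean squared Hilbert–Schmidt norm at most $\Omega(\eta)$. Summing over the levels with $X(\eta)\ge x_0$, we find
$$\sum\frac{\Omega(\eta)}{X(\eta)^2}\le\frac43\sum\Big\{\frac1{X(\eta/2)}-\frac1{X(\eta)}\Big\}\le\frac{16}{3x_0}.$$
Thus both norms are at most $\varepsilon'X(\eta)$ at all these levels, except with probability $O\{1/(\varepsilon'^2x_0)\}$. Since $X\asymp\mathcal N$ at the levels in question, suitable $\varepsilon'\asymp\varepsilon$ and $x_0\asymp C_1$ give (8). ∎

### Proof of Lemma 4.3

Let $W$ be the graph of $B$ over $V$. Suppose $\delta=\|B\|_F\le\alpha\eta$, where $\alpha$ is a small constant. Note that $\Delta(W,V)\le\delta\le2\Delta(W,V)$. For any unit vector $u=(t,r\omega)$,
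$$z(W,u)=(r\omega-Bt)^T(I+BB^T)^{-1}(r\omega-Bt)=r^2-2r\omega^TBt+\varrho,$$
where $|\varrho|\le3\delta^2\|t\|^2+2r^2\|B^T\omega\|^2$. With $D=r^2+\eta^2$, it follows that $|z-r^2|\le4\alpha D$ and
$$\frac1{z+\eta^2}=\frac1D+\frac{(2r\omega^TBt-\varrho)\{1+O(\alpha)\}}{D^2}.$$

Partition $S=S(W,\eta)$ along $V$ and $V^\perp$. An added vector contributes $O(\eta^{-2})$, $O(\eta^{-1})$ and $O(1)$ to $S_{11}$, $S_{21}$ and $S_{22}$, respectively. Since $q\le\varepsilon\eta^2\tau$,
$$S_{11}=T+O\{(\alpha+\varepsilon)\tau\},\qquad\|S_{22}\|\lesssim F_*/p+\varepsilon\tau\lesssim\tau .$$
The $k$th eigenvalue of $S$ lies between the smallest eigenvalue of $S_{11}$ and $\|S_{11}\|+\|S_{22}\|$. This proves (a).

The genuine observations contribute to $S_{21}$ the matrix $U+2\mathcal K(B)$ plus a remainder. The factor $O(\alpha)$ and the first part of the bound on $\varrho$ contribute $O(\alpha\delta\operatorname{tr}T)$ to this remainder, because $r/D\le1/\eta$. The second part contributes, in operator norm, at most a constant times
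$$\frac\delta\eta\sup_{\|e\|=1}\sum\nu_i\|B^T\omega_i\|\,|e^T\omega_i|\le\alpha\delta\Big\|\sum\nu_i\omega_i\omega_i^T\Big\|\lesssim\alpha\delta\tau .$$
By (8), therefore,
$$S_{21}=\frac2dBT'+O\{(\alpha\delta+\varepsilon\eta)\tau\}.$$

Under the hypothesis of (b), $\|S_{22}\|\lesssim\varepsilon\tau$. Let $X_1$ and $X_2$ be the two blocks of the matrix of the first $k$ eigenvectors, and let $\Xi$ be the diagonal matrix of their eigenvalues. The equation $S_{21}X_1+S_{22}X_2=X_2\Xi$ gives $\|X_2\|_F\lesssim\delta+\varepsilon\eta$. So the leading subspace is the graph of a matrix $B^+$ with $\|B^+\|_F\lesssim\delta+\varepsilon\eta$. Its invariance under $S$ means that $S_{21}+S_{22}B^+=B^+(S_{11}+S_{21}^TB^+)$, whence
$$B^+T=\frac2dBT'+O\{(\alpha\delta+\varepsilon\eta)\tau\}.$$

Use the norm $|B|=\tau^{-1/2}\|BT^{1/2}\|_F\asymp\|B\|_F$. Since $0\le T'\le T$ and $2/d\le2/3$, we can fix $\alpha$ so that
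$$|B^+|\le\tfrac34|B|+O(\varepsilon\eta).$$
For large $L$ and small $\varepsilon$, all iterates started within $\eta/L$ of $V$ satisfy $\|B\|_F\le\alpha\eta$. After $K_3$ replacements,
$$\|B\|_F\lesssim(\tfrac34)^{K_3}\eta/L+\varepsilon\eta .$$
Taking $K_3$ large and $\varepsilon$ small proves (b). ∎

### Proof of Theorem 5.1

Take $\theta=1$. We treat the incidental parameters as a random sample, a classical device (see Bickel and Klaassen [1]). Let the $\sigma_i^2$ be independent copies of a variable $u$ whose law $\pi$ has compact support in $(0,\infty)$. Put $w=1/\{u(1+u)\}$. Almost every sequence is regular, with $J/n\to\bar J=Ew$.

The $x_i$ then form a sample from a smooth mixture model with score $E(w\mid x)\,yt^T$. Its information is a multiple $e(\pi)\bar J$ of the identity. To calculate it, reweight the law of $(u,x)$ by $z\zeta$ and normalize. This does not change $E(w\mid x)$. Under the new expectation $\tilde E$, the law of $u$ is proportional to $u(1+u)\pi(du)$. Given $u$, the variables $z/u$ and $\zeta/(1+u)$ are independent $\chi^2_{d+2}$ and $\chi^2_{k+2}$. We obtain
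$$e(\pi)=\frac{\tilde E\{\tilde E(w\mid z,\zeta)^2\}}{\tilde Ew^2}=\frac{\sup_\psi\tilde E(2w\psi-\psi^2)}{\tilde Ew^2}.$$
The supremum may be restricted to functions $\psi(z,\zeta)$ with values between the extremes of $w$. Every compactly supported law of $u$ can occur under $\tilde E$.

Let $u_0$ have density proportional to $u_0^{2j-1}$ on $[1,e^\ell]$. We make two choices, letting $\epsilon\to0$ in each.

(1) Take $j=1$ and $u=\epsilon u_0$. Then $\epsilon w\to u_0^{-1}$, and in the limit $\zeta$ is independent of $(u_0,z/\epsilon)$.

(2) Take $j=2$ and $u=u_0/\epsilon$. Then $\epsilon^{-2}w\to u_0^{-2}$, and in the limit $\epsilon(z+\zeta)$ is sufficient for $u_0$.

The rescaled targets converge uniformly, and the rescaled joint laws converge in total variation. So $e(\pi)$ tends to the same ratio for the problem of predicting $u_0^{-j}$ from $u_0Z$. Here $Z\sim\chi^2_{d+2}$ in case (1) and $Z\sim\chi^2_{p+4}$ in case (2).

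Let $\varphi$ be the density of $\log Z$. The limiting ratio equals
$$\frac1\ell\int_{-\infty}^\infty\frac{\{\int_{x-\ell}^xe^{-jh}\varphi(h)\,dh\}^2}{\int_{x-\ell}^xe^{-2jh}\varphi(h)\,dh}\,dx .$$
By the Cauchy–Schwarz inequality, the integrand is at most $\int_{x-\ell}^x\varphi$. Its integral outside $[0,\ell]$ is therefore at most $E|\log Z|$. Substitute $x=\ell x'$ on $[0,\ell]$ and let $\ell\to\infty$. By dominated convergence the ratio tends to $(EZ^{-j})^2/EZ^{-2j}$, whose numerator is finite and whose denominator may be infinite. In the two cases this equals
$$\frac{(d-2)_+}d\qquad\text{and}\qquad\frac{(p-2)(p-4)_+}{p(p+2)}.$$

We can thus choose $\pi$ and $\xi'>\xi$ with $e(\pi)\xi'<e\xi$. Suppose that (9) holds for every regular array. Let $\tilde B$ be the graph coordinate of the estimator over a fixed subspace, set to zero if it does not exist. By Fatou's lemma, in the mixture model with $B=h/\sqrt n$ and any fixed $h$,
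$$\liminf\Pr(n\bar J\|\tilde B-B\|_F^2\le\xi')\ge\Pr(\chi^2_{kd}\le e\xi).$$
The local asymptotic minimax theorem [16, Theorem 8.11] applies to the indicator of the complement of a ball. It states that the supremum over finite sets of $h$ of the lower limit of the maximum risk is at least the risk in the normal limit experiment. That risk is $\Pr\{\chi^2_{kd}>e(\pi)\xi'\}$, which contradicts the last display. ∎

### Proof of Theorem 5.2

Here the constants may depend on $p$, $k$, $\theta$ and $f$. By Chebyshev's inequality, the three parts carry the proportions $f$, $f$ and $1-2f$ of $J$, up to $o_P(1)$. We may thus condition on a sequence of partitions with these limiting proportions, and each part is then regular.

Theorem 4.1 gives $\Delta(W,V)=O_P(J^{-1/2})$ uniformly in $V$. Conditioning on the first part, it suffices to treat nonrandom $W$ for which $V$ is the graph of $B_0=O(J^{-1/2})$. We pass to subsequences whenever convergence of a bounded quantity is needed. Since $s_i\le1+J_i$, we have $\sum s_i^2\le\sum(2J_i+J_i^2)=o(J^2)$.

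Let $\Pr_W$ be the law of the remaining observations when the true subspace is $W$. For either remaining part, the log likelihood ratio of $V$ to $W$ satisfies, under $\Pr_W$,
$$\frac12\sum w_ix_i^T(P_V-P_W)x_i=\sum w_iy_i^TB_0t_i-\frac12\|B_0\|_F^2\sum J_i+o_P(1).$$
Indeed, its mean is $-\frac12\Delta(W,V)^2\sum J_i$, and after subtraction of the linear term its variance is $O(\|B_0\|^4\sum s_i^2)=o(1)$. The linear term is asymptotically normal by Lyapunov's theorem. Hence the two sequences of laws are contiguous.

We first show that $\hat\theta\to\theta$ in probability. By (5) and the independence of $t$ and $y$ under $\Pr_W$, the $i$th term of the denominator of (12) has mean
$$\int_0^1\frac{h\,Ee^{-h\|x_i\|^2}}{\{1+2h(\theta+\sigma_i^2)\}(1+2h\sigma_i^2)}\,dh\gtrsim\min(1,J_i).$$
The $i$th term of the numerator has exactly $\theta$ times this mean. Both terms are $O\{\min(1,\|x_i\|^{-2})\}$, so their variances are $O\{\min(1,J_i)\}$. Regularity implies $\sum\min(1,J_i)\to\infty$. Consistency follows under $\Pr_W$, and by contiguity under the true law. Conditioning on the second part, we may now take $\hat\theta$ to be a nonrandom sequence tending to $\theta$.

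All further sums are over the third part, and all moments are under $\Pr_W$. Put $R_i=\psi(z_i,\zeta_i)/w_i$. Then
$$w_iy_it_i^T=J_i^{1/2}g_i''g_i'^T,\qquad\psi\,y_it_i^T=J_i^{1/2}R_i\,g_i''g_i'^T,$$
with $g_i=(g_i',g_i'')$ standard normal. As in (11), $R_i\lesssim1+\|g_i''\|^{-4}$. For $d>16$, the variables $R_i\|g_i\|^2$ therefore have uniformly bounded fourth moments. Define
$$\mu_i=\frac{E(R_i\|g_i'\|^2\|g_i''\|^2)}{kd},\qquad\mu_i'=\frac{E(R_i^2\|g_i'\|^2\|g_i''\|^2)}{kd}.$$
By symmetry, $\psi\,y_it_i^T$ is centered with covariance $J_i\mu_i'I$, and its covariance with the score is $J_i\mu_iI$.

The factor $\|g'\|^2\|g''\|^2/(kd)$ raises both degrees of freedom by two. If $\hat\theta=\theta$, Lemma 5.1 thus gives $2\mu_i-\mu_i'\ge e_p$. In general, we apply that lemma with $\hat\theta$ in place of $\theta$. The true $w_i$ and the true scale of $\zeta_i$ differ from those in the lemma by factors that tend to one uniformly in $\sigma_i$. Convergence in total variation and the bound on $R_i$ yield
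$$2\mu_i-\mu_i'\ge e_p-o(1)\quad\text{uniformly in }i.$$

Implicit differentiation of (10) gives $0\le-\partial\psi/\partial\zeta\le-\partial\psi/\partial z\le2\psi/z$. We may therefore apply Stein's lemma [15] in $y$ and in $t$, obtaining
$$\frac{E(\psi z\zeta)}{\sigma_i^2}=E\Big\{\zeta\Big(d\psi+2z\frac{\partial\psi}{\partial z}\Big)\Big\},\qquad\frac{E(\psi z\zeta)}{\theta+\sigma_i^2}=E\Big\{z\Big(k\psi+2\zeta\frac{\partial\psi}{\partial\zeta}\Big)\Big\}.$$
Subtraction gives $E\phi(z_i,\zeta_i)=w_iE(\psi z\zeta)/(kd)=J_i\mu_i$. Moreover, $|\phi|\lesssim\psi\|x_i\|^2\le s_iR_i\|g_i\|^2$. The denominator in (13) is thus $\sum J_i\mu_i+o_P(J)$, under $\Pr_W$ and hence under the true law.

By Lyapunov's theorem, the numerator in (13) and the log likelihood ratio are jointly asymptotically normal. Le Cam's third lemma [16, Example 6.7] shifts the limiting mean of the numerator by their covariance, which is $B_0\sum J_i\mu_i$. Under the true law, $\hat B-B_0$ is therefore asymptotically normal with mean zero and independent entries of variance
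$$\frac{\sum J_i\mu_i'}{(\sum J_i\mu_i)^2}.\tag{15}$$

Let $\bar\mu$ and $\bar\mu'$ be the averages of $\mu_i$ and $\mu_i'$ with weights $J_i$. They are bounded, and
$$\bar\mu^2/\bar\mu'\ge2\bar\mu-\bar\mu'\ge e_p-o(1).$$
In particular, $\bar\mu$ stays away from zero. So (15) is at most $\{1+o(1)\}/\{(1-2f)e_pJ\}$. Since $\Delta(\tilde V,V)=\{1+o_P(1)\}\|\hat B-B_0\|_F$, inequality (9) holds with $e=(1-2f)e_p$. ∎
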